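# Replay Until Repaid: The Cost of Certifying Every Subgroup When Cases Can Be Rerun

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

## Abstract

A release gate that certifies an average can promote a change that harms a rare kind of case. We determine what it costs to certify all subgroups at once, named or not, when paired losses are bounded and each case can be rerun with independent randomness. The gate keeps one account per case and reruns the case until its accumulated excess loss is repaid. It certifies at level $\alpha$ that no subgroup of mass at least $\pi$ regresses by $\Delta$ or more. On a change that is no worse in expectation on any case, with mean rerun variance $\sigma^2$, it uses at most

$$\Big(\frac{2\sigma^2}{\pi\Delta^2}+\frac{2}{\pi\Delta}\Big)\Big(\log\frac1\alpha+\pi\Delta\Big)$$

episodes in expectation. Among gates that promote such changes with probability one, this is minimax optimal as $\Delta/\sigma^2\to0$, constant included, for every fixed $\alpha$. The same lower bound holds for certifying only $1/\pi$ named types of equal mass, so the remaining subgroups are free to first order. We then allow any monotone definition of harm based on the distribution of per-case regressions, subject to a mild nondegeneracy condition. On the same class of changes, one linear program gives the minimax cost up to a universal constant, and a repayment gate attains it.

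**Labels.** Results are marked *standard*, *adaptation* or *new* (new as far as we know). The paper reports no experiments.

## 1 Introduction

Hegde (2026) builds a release gate for agents that handle card disputes and analyses what its promote decision guarantees. Three gaps remain in that guarantee.

1. **The average hides rare harm.** When a 1% case type regresses and the others improve, his pooled certificate promotes the change more often as data accumulate.
2. **The repair covers only named types.** His per-type certificates (Corollary 9.2 there) lose much power. They also miss any harmed group that the operator did not list.
3. **Live traffic may have a different case mix.** His composition theorem excludes this shift.

A verifier that does not trust the agent should cover every subgroup, since the agent's behaviour decides who is harmed. With one episode per case this is impossible in general (Proposition 5.5). But a simulator like Hegde's can rerun a case with fresh draws. We show that this is enough, and we find the price.

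The rule is simple. Charge each episode's excess loss, minus a tolerance $\eta$, to the account of its case. Clear the account when its balance falls below a uniform random allowance. A case with mean regression $\mu$ then stays open forever with probability *exactly* proportional to $(\mu-\eta)_+$, whatever the law of its noise. Gains on one case never pay for losses on another, and no case's mean is ever estimated.

**Contributions.** All results assume bounded losses and independent reruns. Cost statements concern changes that harm no case, except where noted.

- An anytime-valid certificate for all subgroups of mass at least $\pi$, equivalently for all shifts of the case mix with density ratio at most $1/\pi$. It stays valid if an adversary schedules the reruns (Section 4).
- The exact first-order cost of this certificate. Per-type certification cannot avoid the factor $1/\pi$, but paying it once covers every subgroup (Theorem 5.3). Under explicit small-gap conditions, a tuned gate also attains the exact constant for individual heterogeneous changes (Theorem 5.2). A capped version handles changes that cause a little harm (Proposition 5.4).
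- A completeness theorem. For every nondegenerate monotone definition of harm, repayment gates are minimax optimal up to a universal constant (Theorem 6.3). As an application, certifying against $\chi^2$ shifts requires an extra logarithm in the variance term (Corollary 6.4).

## 2 Setting and notation

**Definition 2.1 (Case and candidate).** A *case* is a pair $(Z,P)$, where $Z$ is a visible label and $P$ is a hidden law on $[-1,1]$. An *episode* on the case returns $X\sim P$: the candidate's loss minus the current policy's loss, divided by a declared cap. Write $\mu$ and $v$ for the mean and variance of $P$. A *candidate* is a law for $(Z,P)$. It is

- *harmless* if $\mu\le0$ almost surely;
- *flat* if all cases have the same $P$, with mean $0$ and variance $\sigma^2>0$.

**Assumption 2.2 (Replays).** Cases are i.i.d. Given the cases, all episodes are independent, and those on case $i$ have law $P_i$. We call them the *replays* of case $i$.

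In practice this means that the candidate is frozen and reset before each episode. We assume nothing about how $P$ varies across cases.

**Definition 2.3 (Gate).** A gate sees the labels of an infinite sequence of cases and may use its own independent randomness. At each step it either runs one episode on a case of its choice or stops, with or without promoting. Its *cost* $C$ is its expected number of episodes. It is *valid* against a class of candidates if it promotes each of them with probability at most $\alpha\in(0,1)$. Its *power* on a candidate is its probability of promoting it.

A *subgroup* is any function $w$ of the case with values in $[0,1]$, and its mass is $\mathbb Ew$. Fix $\pi\in(0,1]$ and $\Delta\in(0,1/2]$, and put

$$W_\pi=\sup_{\mathbb Ew\ge\pi}\frac{\mathbb E[w\mu]}{\mathbb Ew},\qquad H(\eta)=\mathbb E(\mu-\eta)_+ .$$

Thus $W_\pi$ is also the worst mean regression over case mixes with density ratio at most $1/\pi$. Since $w\mu\le w\eta+(\mu-\eta)_+$, we have the bound of Rockafellar and Uryasev (2000):

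$$W_\pi\le\eta+H(\eta)/\pi\qquad\text{for every }\eta. \tag{1}$$

Lower bounds concern gates with power at least $1-\beta>\alpha$. They use the binary relative entropy $\kappa=\mathrm{kl}(1-\beta\,\|\,\alpha)$, which equals $\log(1/\alpha)$ at power one.

## 3 The repayment identity

Fix one case and a tolerance $\eta\in(-1,1)$. Let

$$S_k=\sum_{j\le k}(X_j-\eta),\qquad M_k=\max_{0\le j\le k}S_j,\qquad S_0=0 .$$

**Lemma 3.1 (Random walk facts).**

(a) $\mathbb E(\min_{1\le j\le k}S_j)_+=\mathbb EM_k-\mathbb EM_{k-1}$.

(b) This quantity decreases to $(\mu-\eta)_+$ as $k\to\infty$.

(c) If $d=\eta-\mu>0$, then $\mathbb EM_\infty\le v/(2d)$.

*[standard; Spitzer, 1964; Kingman, 1962]*

*Proof.* (a) Reversing the first $k$ increments shows that $\min_{1\le j\le k}S_j$ has the law of $S_k-M_{k-1}$. The positive part of the latter is $M_k-M_{k-1}$.

(b) The left side of (a) is non-increasing in $k$. Its limit is therefore the limit of its averages, $\mathbb EM_k/k$. This is $(\mu-\eta)_+$ by the strong law and bounded convergence.

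(c) By Hoeffding's inequality, $M=M_\infty$ has exponential tails. Let $Y$ be an independent increment and $I=(M+Y)_-$. Since $(M+Y)_+$ has the law of $M$, first moments give $\mathbb EI=d$. Second moments give

$$\mathbb EM^2+\mathbb EI^2=\mathbb EM^2-2d\,\mathbb EM+v+d^2 .$$

Now use $\mathbb EI^2\ge d^2$. □

**Proposition 3.2 (Repayment).** Let $b\ge1-\eta$, let $U$ be uniform on $(0,b)$ and independent of the replays, and let $T=\inf\{k\ge1:S_k\le U\}$. Then

$$\mathbb P(T=\infty)=\frac{(\mu-\eta)_+}{b},\qquad \sum_{k=1}^m\mathbb P(T>k)=\frac{\mathbb EM_m}{b}. \tag{2}$$

If $\mu<\eta$, then

$$\mathbb ET\le1+\frac{v}{2b(\eta-\mu)}. \tag{3}$$

*[adaptation]*

*Proof.* We have $T>k$ exactly when $U<\min_{1\le j\le k}S_j$, and this minimum is at most $S_1\le b$. So $\mathbb P(T>k)=(\mathbb EM_k-\mathbb EM_{k-1})/b$ by Lemma 3.1(a). Let $k\to\infty$ for the first identity, and sum over $k$ for the second. Finally $\mathbb ET=1+\mathbb EM_\infty/b$, and Lemma 3.1(c) applies. □

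The first identity in (2) does not involve the variance, while the cost (3) does. This is why the gate below adapts to the variance without knowing it.

## 4 A gate that does not trust the scheduler

**Algorithm 1** Repayment gate

**Require:** level $\alpha$; a law for the tolerance $\eta$; a constant $b\ge1-\eta$; a threshold $p\in(0,1)$; a parameter $s\in[0,1)$.

1. For each case $i$, independently draw a tolerance $\eta_i$ and an allowance $U_i\sim\mathrm{Uniform}(0,b)$. Every account starts *open*, with balance $0$.
2. A scheduler picks an open case $i$. Run one replay $X$ and add $X-\eta_i$ to its balance. If the balance is now at most $U_i$, the account is *cleared* for good.
3. Let $o_n$ be the number of open accounts among the first $n$ cases. With $0^0=1$, promote if for some $n$
$$K_n=s^{\,o_n}\Big(\frac{1-sp}{1-p}\Big)^{n-o_n}\ge\frac1\alpha .$$
Otherwise return to step 2.

**Theorem 4.1 (Validity).** Suppose $\mathbb E_\eta H(\eta)\ge bp$. Then Algorithm 1 ever promotes with probability at most $\alpha$. This holds for every scheduler, including one that knows all allowances and all future outcomes. In particular, with a fixed $\eta\in(-1,\Delta)$ and

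$$b=1-\eta,\qquad p=\pi(\Delta-\eta)/b, \tag{4}$$

the gate is valid against $\{W_\pi\ge\Delta\}$. *[new]*

*Proof.* Generate every case's infinite replay sequence in advance. This defines its repayment time $T_i$ without reference to the scheduler. By (2), the events $\{T_i=\infty\}$ are independent, with a common probability $f\ge p$.

Put $E_i=s$ if $T_i=\infty$, and $E_i=(1-sp)/(1-p)$ otherwise. The mean of $E_i$ decreases in $f$ and equals $1$ at $f=p$. So $K_n^*=\prod_{i\le n}E_i$ is a non-negative supermartingale.

An account with $T_i=\infty$ is open at all times. Hence $K_n\le K_n^*$ for every $n$ and at every time. Ville's inequality gives $\mathbb P(\sup_nK_n^*\ge1/\alpha)\le\alpha$.

For the last claim, $W_\pi\ge\Delta$ implies $H(\eta)\ge\pi(\Delta-\eta)=bp$ by (1). □

The submitter may therefore retry any case as often as it likes. It may not erase an outcome, and a case it skips counts as open.

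The *plain gate* takes $s=0$ and replays the cases in order, each until it clears. It has promoted by the time $\lceil\log(1/\alpha)/p\rceil$ cases have cleared. If $\mu<\eta$ almost surely, it has power one, and (3) gives

$$C\le\frac{\log(1/\alpha)+p}{p}\Big(1+\frac1b\,\mathbb E\frac{v}{2(\eta-\mu)}\Big). \tag{5}$$

## 5 The price of all subgroups

Our lower bounds allow a gate to interleave cases and return to old ones. The next lemma reduces such a gate to stopping times on single cases.

**Lemma 5.1 (Change of measure, case by case).** Consider two candidates $\mathcal P$ and $\mathcal Q$. Under both, the cases have i.i.d. contexts $V_i$ with the same law, and the context determines the label. Given $V$, suppose that:

- under $\mathcal P$, the replays are i.i.d. from a law $P_V$;
- under $\mathcal Q$, the law of the first $t$ replays dominates the measure $q_t\,P_V^{\otimes t}$, where $q_t=q_t(V;x_1,\dots,x_t)$, $q_0=1$, and $\log q_t$ is bounded for each $t$.

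Let a gate promote with probability at least $1-\beta$ under $\mathcal P$ and at most $\alpha$ under $\mathcal Q$. Let $\tau_i^n$ count its episodes on case $i$ in its first $n$ steps. Then

$$\kappa\le\sup_n\sum_i\mathbb E_{\mathcal P}\big[-\log q_{\tau_i^n}(\text{case }i)\big]. \tag{6}$$

Moreover, condition under $\mathcal P$ on all contexts, the gate's randomness and the replay sequences of all other cases. Then $\tau_i^n$ is a bounded stopping time for the i.i.d. replays of case $i$.

*[adaptation of Kaufmann et al., 2016, and Lee and Valiant, 2021]*

*Proof.* Given the contexts and its randomness, the gate is deterministic, and different cases are independent under both candidates. Partition the $n$-step transcripts by the sequence of cases chosen. On each part, the law under $\mathcal Q$ dominates $\prod_iq_{\tau_i^n}$ times the law under $\mathcal P$. The relative entropy of the two transcript laws is therefore at most the sum in (6). At most $n$ summands are non-zero and they are bounded, so sum and expectation commute.

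Apply data processing to the event of promotion within $n$ steps. Its $\mathcal Q$-probability is at most $\alpha$, and its $\mathcal P$-probability increases to at least $1-\beta$. This gives (6).

For the last claim, under the stated conditioning each decision to replay case $i$ depends only on that case's past replays. □

**Theorem 5.2 (Cost for a given candidate).** Let $\eta\in(-1,\Delta)$, and consider a candidate with $d=\eta-\mu>0$ almost surely. Put

$$A=\mathbb E\frac{v}{2d},\qquad B=\mathbb E\frac{v}{2d^2}.$$

Suppose that $0<B<\infty$ and $\Delta=\eta+A/B$. Suppose also that, for some $\rho<1$, almost every case with $v>0$ satisfies

$$4d\le\rho v\qquad\text{and}\qquad \frac{\pi v}{2d^2}\le B. \tag{7}$$

Then every gate valid against $\{W_\pi\ge\Delta\}$ with power at least $1-\beta$ on this candidate has

$$C\ge(1-\rho)\frac B\pi\,\kappa .$$

The plain gate with parameters (4) has power one and

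$$C\le\Big(1+\frac bA\Big)\frac B\pi\big(\log(1/\alpha)+p\big).$$

*[new]*

*Proof.* The upper bound is (5) with $p=\pi A/(bB)$.

For the lower bound, take the context to be the original case $(Z,P)$. Leave the case unchanged if $v=0$. Otherwise, with probability

$$\omega=\frac{\pi v}{2d^2B}\le1,$$

replace $P$ by the tilted law $(1+\theta(x-\mu))P(dx)$, where $\theta=2d/v$. By (7), $|\theta(x-\mu)|\le\rho$, so this is a probability law. Its mean is $\mu+2d=\eta+d$.

The tilted cases have mass $\mathbb E\omega=\pi$. Their mean regression is

$$\eta+\mathbb E[\omega d]/\pi=\eta+A/B=\Delta .$$

So the new candidate has $W_\pi\ge\Delta$.

In Lemma 5.1 take $q_t=1-\omega+\omega\prod_{k\le t}(1+\theta(X_k-\mu))$. By concavity of the logarithm,

$$-\log q_t\le-\omega\sum_{k\le t}\log(1+\theta(X_k-\mu)).$$

For $y\ge-\rho$ we have $\log(1+y)\ge y-y^2/(2(1-\rho))$ (Hegde, 2026, Lemma 6.1). Given the context, Wald's identity then yields, for every bounded stopping time $\tau$,

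$$\mathbb E[-\log q_\tau]\le\frac{\omega\,\theta^2v}{2(1-\rho)}\,\mathbb E\tau=\frac{\pi}{(1-\rho)B}\,\mathbb E\tau .$$

The coefficient is the same for every context with $v>0$, and the other contexts contribute $0$. Summing in (6) gives $\kappa\le\pi C/((1-\rho)B)$. □

The equation $\Delta=\eta+A/B$ is the first-order condition for minimising $A/(\Delta-\eta)$ over the tolerance. Under (7) we have $b/A\le\rho/\mathbb P(v>0)$ and $p\le\rho/2$. So for fixed $\alpha$ and power one, the ratio of the two bounds tends to $1$ as $\rho/\mathbb P(v>0)\to0$. The lower bound holds even when the label reveals each case's original law. The gate that matches it ignores labels.

**Theorem 5.3 (All subgroups at the price of one partition).** Put $n_*=2\sigma^2/(\pi\Delta^2)$.

(a) The plain gate with $\eta=\Delta/2$ and parameters (4) is valid against $\{W_\pi\ge\Delta\}$ and does not use $\sigma$. On every harmless candidate with $\mathbb Ev\le\sigma^2$, it has power one and

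$$C\le\Big(n_*+\frac2{\pi\Delta}\Big)\big(\log(1/\alpha)+\pi\Delta\big).$$

(b) On every flat candidate with variance $\sigma^2>2\Delta$, every gate valid against $\{W_\pi\ge\Delta\}$ with power at least $1-\beta$ has

$$C\ge(1-2\Delta/\sigma^2)\,n_*\,\kappa .$$

(c) Let $1/\pi$ be an integer, and let the label be uniform on $1/\pi$ types. The bound in (b) still holds if validity is required only when $\mathbb E[\mu\mid Z=j]\ge\Delta$ for some type $j$.

*[(a) and (b) new; (c) standard]*

*Proof.* (a) Use Theorem 4.1 and (5), with $\eta-\mu\ge\Delta/2$, $b\le1$ and $p=\pi\Delta/(2b)\le\pi\Delta$.

(b) Apply Theorem 5.2 with $\eta=d=\Delta/2$. Then $A=\sigma^2/\Delta$, $B=2\sigma^2/\Delta^2$ and $\rho=2\Delta/\sigma^2$.

(c) Tilt every case of type $j$, and no other case, with $\theta=\Delta/\sigma^2$. The computation in Theorem 5.2 gives $\kappa\le C_j\Delta^2/(2\sigma^2(1-\rho))$, where $C_j$ is the expected number of episodes on type $j$. Sum over $j$. □

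At power one and fixed $\alpha$, the bounds in (a), (b) and (c) agree to first order as $\Delta/\sigma^2\to0$, uniformly in $\pi$.

The case $\pi=1$ already says something. Part (c) is then the cost of the pooled certificate $\mathbb E\mu<\Delta$. At the same first-order cost, the gate in (a) certifies $H(\Delta/2)<\Delta/2$, and hence $\mathbb E\mu_+<\Delta$. That is a bound on total harm, with no credit for gains.

The plain gate can run forever if a few cases are harmed. A cap on replays fixes this.

**Proposition 5.4 (A little harm).** Let $0<\varepsilon\le1/2$ and $\sigma>0$. Run Algorithm 1 with $\eta=\Delta/2$, parameters (4) and $s=\varepsilon+\varepsilon^2$. Take the cases in order, and leave a case open after

$$m=\lceil\sigma^2/(2\varepsilon\pi\eta^2)\rceil$$

replays. This gate is valid against $\{W_\pi\ge\Delta\}$. On every candidate with $\mathbb Ev\le\sigma^2$ and $\mathbb E\mu_+\le\varepsilon^2\pi\Delta/2$, it has power one and

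$$C\le\frac{1+\varepsilon}{1-s+s\log s}\Big(n_*+\frac2{\pi\Delta}\Big)\big(\log(1/\alpha)+2\pi\Delta\big).$$

The first factor tends to $1$ as $\varepsilon\to0$. *[new]*

*Proof.* Validity is Theorem 4.1.

For a fixed case, subtract $\mu_+$ from every increment. The resulting walk has drift at most $-\eta$, so Lemma 3.1(c) gives $\mathbb EM_k\le v/(2\eta)+k\mu_+$. Average over cases and use (2), noting that $\mathbb P(T>k)$ is non-increasing:

$$\mathbb P(T>m)\le\frac{\mathbb EM_m}{bm}\le sp,\qquad \mathbb E\min(T,m)=1+\frac{\mathbb EM_{m-1}}b\le1+\frac{(1+\varepsilon)\sigma^2}{2\eta b}.$$

Across completed cases, $\log K_n$ is a random walk with bounded increments. Its drift is at least

$$\mathrm{kl}(sp\,\|\,p)\ge p(1-s+s\log s)>0,$$

where we used $x\log(x/y)\ge x-y$. Its increments are at most $-\log(1-p)\le2\pi\Delta$. By Wald's identity, the expected number of cases used is at most

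$$\frac{\log(1/\alpha)+2\pi\Delta}{p(1-s+s\log s)}.$$

A second use of Wald's identity multiplies this by $\mathbb E\min(T,m)$. Substitute $p=\pi\eta/b$. □

Stopping within a case is essential. Call a gate a *batch gate* if it runs each case at most once as an uninterrupted batch, whose size is chosen before the batch starts. The size may depend on earlier cases.

**Proposition 5.5 (Batches pay for multiplicity).** Let $\pi\le1/4$, and take the flat candidate with $X=\pm1$ equally likely. Every batch gate valid against $\{W_\pi\ge\Delta\}$ with power at least $1-\beta$ has

$$C\ge\frac{\log(1/\pi)}{8\pi\Delta^2}\,\kappa .$$

No such gate uses at most one episode per case. *[adaptation; compare Lee and Valiant, 2021]*

*Proof.* Keep outcomes in $\{-1,1\}$, but give the cases mean $\Delta$, $-\Delta$ or $0$ with probabilities $\pi$, $\pi$ and $1-2\pi$. Then $W_\pi\ge\Delta$, and

$$q_t=1-2\pi+\pi\prod_{k\le t}(1+\Delta X_k)+\pi\prod_{k\le t}(1-\Delta X_k)\ge\tfrac12 .$$

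Since $q_1=1$, inequality (6) proves the last claim.

Put $x=t\Delta^2$. We have $-\log q_t\le4\pi$. Also $-\log q\le1-q+(1-q)^2$ for $q\ge1/2$, so

$$\mathbb E[-\log q_t]\le\mathbb E(1-q_t)^2=2\pi^2\big[(1+\Delta^2)^t+(1-\Delta^2)^t-2\big]\le4\pi^2(\cosh x-1)\le2\pi^2xe^x .$$

Use the first bound when $x\ge\frac12\log(1/\pi)$ and the second otherwise. Either way, $\mathbb E[-\log q_t]\le8\pi x/\log(1/\pi)$. For a batch gate, $\tau_i^n$ does not depend on the replays of case $i$. Sum in (6). □

## 6 Repayment gates for every definition of harm

An operator may care about several subgroup sizes at once, about the fraction of harmed cases, or about a divergence ball of shifts. We now treat all such choices together.

**Definition 6.1 (Harm class).** A *harm class* $\mathcal N$ is a set of laws for $\mu$ with two properties.

- *Monotone:* if it contains the law of $\mu$, it contains the law of $\mu_+$.
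- *Nondegenerate:* some member has $\mathbb E\mu_+\le1/2$.

A gate is valid against $\mathcal N$ if it is valid against every candidate whose law of $\mu$ lies in $\mathcal N$.

No convexity is required. Write $H_\nu(\eta)=\int(a-\eta)_+\,\nu(da)$. For finite measures $\gamma$ on $(0,1)$, define

$$c(\gamma)=\int\Big(1+\frac{\sigma^2}{2\eta}\Big)\gamma(d\eta),\qquad \Lambda(\mathcal N,\sigma)=\inf\Big\{c(\gamma):\int H_\nu\,d\gamma\ge1\text{ for all }\nu\in\mathcal N\Big\}. \tag{8}$$

We will turn an arbitrary valid gate into a feasible $\gamma$. The key step bounds what any stopping rule can learn by how far it lets the walk travel.

**Lemma 6.2 (Information and excursion size).** Let $P$ have mean $0$ and variance $\sigma^2>0$. Let $\nu$ be a law on $[0,1]$ with mean $h<\sigma^2/8$. For $a\in[0,1]$ put $\theta=a/\sigma^2$, and define

$$L_t(a)=\begin{cases}\prod_{k\le t}(1+\theta X_k),&a\le\sigma^2/2,\\[2pt] (1-a)^t,&a>\sigma^2/2,\end{cases}\qquad q_t=\int L_t(a)\,\nu(da),$$

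$$R_t=\max\Big\{\Big(\sum_{k\le t}X_k^2\Big)^{1/2},\ \max_{j\le t}\Big|\sum_{k\le j}X_k\Big|\Big\}.$$

For i.i.d. replays from $P$ and every bounded stopping time $\tau$, we have $\mathbb ER_\tau^2\le5\sigma^2\,\mathbb E\tau$ and

$$\mathbb E[-\log q_\tau]\le5\int_{a\le\sigma^2/2}\mathbb P(aR_\tau>\sigma^2)\,\nu(da)+2\,\mathbb E\tau\int_{a>\sigma^2/2}a\,\nu(da)+\frac{405\,h^2}{\sigma^2}\,\mathbb E\tau. \tag{9}$$

*[new]*

*Proof.* Write $R=R_\tau$ and $y=hR/\sigma^2$. Wald's identity and Doob's $L^2$ inequality give $\mathbb ER^2\le(1+4)\sigma^2\mathbb E\tau$.

*Step 1: small shifts.* Let $a\le\sigma^2/2$, so $\theta\le1/2$. For $|z|\le1/2$ we have $z-z^2\le\log(1+z)\le z$, so

$$-\theta R_t-\theta^2R_t^2\le\log L_t(a)\le\theta R_t. \tag{10}$$

Put $\tilde L(a)=L_\tau(a)\mathbf 1\{\theta R\le1\}$. Then $|\tilde L(a)-1|\le2\theta R$. This follows from (10) when $\theta R\le1$ and is immediate otherwise.

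Let $\zeta$ be the first time that $\theta R_t>1$. By (10), $L_\zeta(a)\le\frac32e<5$. Since $L_t(a)$ is a martingale with mean one, optional stopping gives

$$1-\mathbb E\tilde L(a)=\mathbb E[L_\zeta(a);\zeta\le\tau]\le5\,\mathbb P(\theta R>1).$$

So $D_1=\int_{a\le\sigma^2/2}(1-\tilde L(a))\,\nu(da)$ satisfies $|D_1|\le2y$, and $\mathbb ED_1$ is at most the first term of (9).

*Step 2: large shifts.* Put $D_2=\int_{a>\sigma^2/2}(1-(1-a)^\tau)\,\nu(da)$. By Markov's inequality, $0\le D_2\le2h/\sigma^2<1/4$. Also $D_2\le\tau\int_{a>\sigma^2/2}a\,\nu(da)$.

*Step 3: a pathwise bound.* We claim that

$$-\log q_\tau\le D_1+2D_2+81y^2. \tag{11}$$

If $y\le1/8$, then $|D_1+D_2|\le1/2$. Since $q_\tau\ge1-D_1-D_2$,

$$-\log q_\tau\le D_1+D_2+2D_1^2+2D_2^2\le D_1+\tfrac32D_2+8y^2 .$$

If $y>1/8$, keep only the shifts $a\le2h$. They are small shifts, and they carry at least half the mass of $\nu$. By (10) and $D_1\ge-2y$,

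$$-\log q_\tau\le\log2+2y+4y^2\le D_1+\log2+4y+4y^2\le D_1+81y^2 .$$

This proves (11). Take expectations and use $\mathbb Ey^2\le5h^2\mathbb E\tau/\sigma^2$. □

**Theorem 6.3 (Completeness).** Let $\mathcal N$ be a harm class and $0<\sigma\le1$.

(a) Every $\gamma$ that is feasible in (8) gives a plain gate valid against $\mathcal N$. On every harmless candidate with $\mathbb Ev\le\sigma^2$, it has power one and

$$C\le c(\gamma)\big(\log(1/\alpha)+1\big).$$

(b) On every flat candidate with variance $\sigma^2$, every gate valid against $\mathcal N$ with power at least $1-\beta$ has

$$C\ge\Lambda(\mathcal N,\sigma)\,\kappa/3100 .$$

Hence for $\alpha\le1/2$ and power one, the minimax cost over harmless candidates with $\mathbb Ev\le\sigma^2$ is $\Lambda(\mathcal N,\sigma)\log(1/\alpha)$, up to universal constants. *[new]*

*Proof.* (a) Since $H_\nu(\eta)<1$ for $\eta>0$, the total mass $|\gamma|$ exceeds $1$. Draw tolerances from $\gamma/|\gamma|$, and set $b=1$ and $p=1/|\gamma|$. Theorem 4.1 gives validity, and (5) gives the cost.

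(b) Assume $C<\infty$, and let $P$ be the common law of the flat candidate. Replacing $\mu$ by $\mu_+$ does not change $H_\nu$ on $(0,1)$. By monotonicity, it is enough to satisfy the constraint in (8) for each $\nu\in\mathcal N$ supported on $[0,1]$. Let $h$ be the mean of such a $\nu$.

*Step 1: two constraints on the gate.* First suppose $h\le1/2$. Independently of the label, draw $a\sim\nu$ and give the case the law $(1-a)P+a\delta_1$, which has mean $a$. By Jensen's inequality, Lemma 5.1 applies with $q_t=(1-h)^t$. It gives

$$\kappa\le2hC. \tag{12}$$

By nondegeneracy, some member of $\mathcal N$ supported on $[0,1]$ has $h\le1/2$. So $\kappa\le C$, and (12) also holds when $h>1/2$.

Next suppose $h<\sigma^2/8$. Keep the law above for $a>\sigma^2/2$, but use $(1+ax/\sigma^2)P(dx)$ for $a\le\sigma^2/2$. The mean is again $a$, and Lemma 5.1 applies with the $q_t$ of Lemma 6.2, which lies in $[2^{-t-1},(3/2)^t]$.

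Let $R^{(i)}$ be the value of $R_t$ for case $i$ when the gate stops, under the flat candidate. Since $R_t$ is non-decreasing, monotone convergence gives $\sum_i\mathbb E(R^{(i)})^2\le5\sigma^2C$. Combining (6) and (9) gives $\kappa\le I_1+I_2+I_3$, where

$$I_1=5\sum_i\int_{a\le\sigma^2/2}\mathbb P(aR^{(i)}>\sigma^2)\,\nu(da),\qquad I_2=2C\int_{a>\sigma^2/2}a\,\nu(da),\qquad I_3=\frac{405\,Ch^2}{\sigma^2}.$$

*Step 2: a measure built from the gate.* Put $\eta_i=\sigma^2/(2R^{(i)})$ on the event $R^{(i)}>2$, and put $h_*=\sigma\sqrt{\kappa/(1215C)}$. Let $\gamma=\gamma_1+\gamma_2+\gamma_3$, where

$$\gamma_1=\frac{15}\kappa\sum_i\mathbb E\big[\eta_i^{-1}\delta_{\eta_i};\,R^{(i)}>2\big],\qquad \gamma_2=\frac{12C}\kappa\,\delta_{\sigma^2/16},\qquad \gamma_3=\frac2{h_*}\,\delta_{h_*/2}\,\mathbf 1\{h_*<\sigma^2/8\}.$$

This measure does not depend on $\nu$.

*Step 3: feasibility.* If $h\ge\sigma^2/8$, then (12) gives $H_\nu(\sigma^2/16)\ge h/2\ge\kappa/(4C)$. So $\int H_\nu\,d\gamma_2\ge1$.

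If $h<\sigma^2/8$, one of $I_1,I_2,I_3$ is at least $\kappa/3$.

- Suppose $I_1\ge\kappa/3$. If $a\le\sigma^2/2$ and $aR^{(i)}>\sigma^2$, then $R^{(i)}>2$ and $(a-\eta_i)/\eta_i>1$. So $\int H_\nu\,d\gamma_1\ge3I_1/\kappa\ge1$.
- Suppose $I_2\ge\kappa/3$. For $a>\sigma^2/2$ we have $a-\sigma^2/16\ge a/2$. So $H_\nu(\sigma^2/16)\ge\kappa/(12C)$ and $\int H_\nu\,d\gamma_2\ge1$.
- Suppose $I_3\ge\kappa/3$. Then $h_*\le h<\sigma^2/8$ and $H_\nu(h_*/2)\ge h_*/2$. So $\int H_\nu\,d\gamma_3\ge1$.

*Step 4: cost.* When $R^{(i)}>2$,

$$\frac1{\eta_i}\Big(1+\frac{\sigma^2}{2\eta_i}\Big)=\frac{2R^{(i)}(1+R^{(i)})}{\sigma^2}\le\frac{3(R^{(i)})^2}{\sigma^2}.$$

Therefore $c(\gamma_1)\le225\,C/\kappa$. Directly, $c(\gamma_2)=108\,C/\kappa$ and $c(\gamma_3)\le\frac94\sigma^2/h_*^2\le2734\,C/\kappa$. Thus $\gamma$ is finite and $\Lambda\le c(\gamma)\le3100\,C/\kappa$. □

The theorem reduces a question about all adaptive experiments to a calculation with hinge functions. Here is an example.

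**Corollary 6.4 ($\chi^2$ shifts cost a logarithm).** Let $r\ge1$. Let $\mathcal N$ contain the laws of $\mu$ for which some density ratio $f\ge0$ has

$$\mathbb Ef=1,\qquad \mathbb E(f-1)^2\le r,\qquad \mathbb E[f\mu]\ge\Delta .$$

Then $\mathcal N$ is a harm class, and

$$\frac r{\Delta^2}\Big(1+\sigma^2\log\frac1\Delta\Big)\le\Lambda(\mathcal N,\sigma)\le\frac{16r}{\Delta^2}\Big(1+\sigma^2\log\frac1\Delta\Big).$$

*[new]*

*Proof.* The class is monotone and contains $\delta_\Delta$, so it is a harm class.

For $\nu\in\mathcal N$, the Cauchy–Schwarz inequality and $\mathbb Ef^2\le2r$ give

$$\frac{\Delta^2}{8r}\le\mathbb E(\mu-\Delta/2)_+^2=2\int_{\Delta/2}^1H_\nu(\eta)\,d\eta .$$

So $16r/\Delta^2$ times Lebesgue measure on $(\Delta/2,1)$ is feasible. Its cost gives the upper bound, because $\frac12\log(2/\Delta)\le\log(1/\Delta)$.

For $a\in[\Delta,1]$, put mass $\Delta^2/(ra^2)$ at $a$ and the rest at $0$. Take $f=ra/\Delta$ at $a$, and at $0$ take the constant in $[0,1]$ that makes $\mathbb Ef=1$. Then $\mathbb Ef^2\le r+1$ and $\mathbb E[f\mu]=\Delta$, so this law lies in $\mathcal N$. Every feasible $\gamma$ therefore satisfies

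$$g(a):=\int(a-\eta)_+\,\gamma(d\eta)\ge ra^2/\Delta^2\qquad(\Delta\le a\le1).$$

Since $\int_0^\infty(a-\eta)_+a^{-3}\,da=1/(2\eta)$,

$$c(\gamma)\ge g(1)+\sigma^2\int_\Delta^1\frac{g(a)}{a^3}\,da\ge\frac r{\Delta^2}\Big(1+\sigma^2\log\frac1\Delta\Big).\qquad\square$$

## 7 Limitations

- **The candidate must not recognise a replay.** Suppose it returns the constant $a\in(0,1)$ on the first run, and $\pm1$ with mean $a$ afterwards. With $\eta=0$ and $b=1$, its account stays open with probability $2a^2/(1+a)$, which is less than $a$. So a bound on conditional means cannot replace Assumption 2.2.
- **Validity is universal, but the cost bounds are not.** We do not determine the best cost for a candidate whose harm is substantial but still under the limit.
- **Tuning.** The gate of Theorem 5.3 needs no knowledge of the candidate. The gate of Theorem 5.2 needs a tolerance matched to it, and Proposition 5.4 needs a variance bound.
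- **Constants.** The exact constants in Section 5 are for gaps that are small relative to the variance. The constant in Theorem 6.3 is not optimised.
- **Scope.** The certificate concerns one frozen candidate and the losses the simulator reports. It covers reweightings of the case mix, but not new kinds of case or errors in the simulator.

## 8 Related work

**Release gates and subgroups.** The paired setting, the cap and the question come from Hegde (2026). Inequality (12) is a replay version of his "cap tax". Balachandran (2026) certifies model updates from paired disagreements. Zhou et al. (2026) give anytime-valid audits that search for a failing subgroup of given prevalence; our gate performs no search. Duchi and Namkoong (2021) study worst-case reweightings, and Li et al. (2021) evaluate worst-case subpopulations through a fitted conditional risk. Barber (2020) proves limits on distribution-free inference for conditional means without repeated observations.

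**Coins and infinite-armed bandits.** Dropping a stream when its cumulative sum returns to zero is Page's (1954) rule. Rules of this kind are optimal for finding an unusual stream when the two laws are known (Lai et al., 2011; Chandrasekaran and Karp, 2014). The closest work with unknown laws is Lee and Valiant (2021). They estimate the fraction of positive coins at the optimal order, assuming a gap between positive and negative biases. They also use early-stopped walks and a reduction to single coins. Gong and Sellke (2023) select an arm near a top quantile, and Wang et al. (2022) estimate functionals of the arm distribution. Spreading effort over scales, as $\gamma$ does, is known in property testing as Levin's work investment strategy (see Berman et al., 2014). Our additions are a certificate valid with no gap or parametric model, its exact constant, and optimality for arbitrary harm classes.

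**Nested simulation and Bernoulli factories.** Estimating $H$ is a nested simulation problem (Gordy and Juneja, 2010; Giles and Haji-Ali, 2019). Nguyen (2026) studies adaptive minimax costs for estimating nested expectations, with lower bounds that combine several scales. Our task is one-sided certification, which needs no accurate estimate of $H$. Proposition 3.2 resembles a Bernoulli factory for a hinge function. No such factory can always halt when the kink is interior (Keane and O'Brien, 1994). Ours represents one outcome by never halting, which suffices because an open account never counts in the candidate's favour.
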